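# Detecting Multidirected Edges with Arbitrary Non-Gaussian Hidden Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how high an order of cumulants is needed to test for a multidirected edge when the hidden cause is only assumed to be non-Gaussian. The algorithm of Liu, Robeva and Wang [LRW20] tests for a $k$-directed edge at orders $k$ and $k+1$, which suffices for generic moments. We show that without genericity the required order is $\exp\big((1+o(1))\sqrt{2\pi k}\big)$. This follows from a sharp gap version of Marcinkiewicz's theorem. If $c>\sqrt{2\pi}$, standardized laws whose cumulants vanish between orders $k$ and $e^{c\sqrt k}$ converge to the Gaussian as $k\to\infty$. If $c<\sqrt{2\pi}$, they can match any fixed number of moments of any standardized law with infinite support. A single non-Gaussian law attains the constant $\sqrt{2\pi}$.

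*Keywords:* graphical models, multidirected edges, high-order cumulants, Marcinkiewicz's theorem. *MSC2020:* 62H22, 60E10, 44A60.

## 1 Introduction

We study cumulant tests for hidden common causes in linear non-Gaussian structural equation models. A hidden parent of $k$ observed variables is represented by a *$k$-directed edge*. It contributes to those joint cumulants that involve all $k$ children, but only at orders at which its own cumulant is nonzero. We ask how long it can stay invisible.

Shimizu et al. [SHHK06] showed that non-Gaussian errors make a directed acyclic graph identifiable, and Hoyer et al. [HSKP08] allowed hidden variables. The BANG procedure of Wang and Drton [WD23] recovers bow-free graphs with bidirected edges. Liu, Robeva and Wang [LRW20] merge these edges into multidirected ones using the multi-trek rule of Robeva and Seby [RS21]. Their guarantee assumes generic error moments, as do the later cumulant methods of Schkoda, Robeva and Drton [SRD24] and of Cai and Hara [CH26].

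The authors of [LRW20] observe that a symmetric hidden cause already defeats the test at order three. They therefore let one index be repeated, and report that this often helps. How many repetitions make the test work for *every* non-Gaussian hidden cause $Z$? The relevant quantity is
$$d_Z(k)=\min\{n\ge k:\ \kappa_n(Z)\neq0\},$$
where $\kappa_n$ is the $n$-th cumulant. Our main result (Theorem 3) is that
$$\max_{Z\text{ non-Gaussian}}\ \limsup_{k\to\infty}\frac{\log d_Z(k)}{\sqrt k}=\sqrt{2\pi}.$$

The theorem of Marcinkiewicz [Mar39] says that $d_Z(k)$ is finite. Ostrovskii's extension [Ost62] implies that $|\kappa_n(Z)|^{1/n}$ cannot tend to zero. Janson [Jan88] gave a version for sequences of laws. Michelen and Sahasrabudhe [MS19] and Eremenko and Fryntov [EF21] proved stable versions that assume a zero-free region. Fryntov [Fry88] characterized the Gaussian law by gaps in its cumulant sequence. We recall his result as a density condition for entire characteristic functions, but have not been able to consult the text.

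The closest quantitative result we know is due to Chen, De and Servedio [CDS20, Theorem 6.1]. For a standardized law on $[-b,b]$, they find a cumulant of order between $k$ and $(4b)^{O(k)}$ whose size is at least $2^{-(4b)^{O(k)}}$. They ask for sharper bounds and weaker hypotheses. We remove the boundedness assumption, reduce the order to $e^{O(\sqrt k)}$, and obtain a cumulant $\kappa_n$ of size at least $\delta^n$. We also show that our exponent is optimal, including its constant.

Section 2 collects the definitions and classical facts that we need. Section 3 proves the upper and lower bounds and applies them to graphs. Section 4 gives examples, and Section 5 discusses the scope of the results.

## 2 Background

All random variables have finite moments of every order. Constants count as Gaussian, and *standardized* means mean $0$ and variance $1$. We always write $z=x+iy$.

### 2.1 Mixed graphs and structural equations

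Let $G=(V,\mathcal D,\mathcal H)$ be an acyclic mixed graph. Here $\mathcal D$ is the set of directed edges and $\mathcal H$ is a set of subsets of $V$ of size at least two, the *multidirected edges*. An edge in $\mathcal H$ is *maximal* if no other edge contains it. We use the canonical model of [HSKP08]:
$$X=BX+\varepsilon,\qquad \varepsilon_i=\xi_i+\sum_{h\in\mathcal H:\,i\in h}a_{ih}Z_h .$$
The variables $\xi_i$ and $Z_h$ are independent, each $Z_h$ is standardized, and the loadings $a_{ih}$ are nonzero. As in the second stage of the algorithm of [LRW20], we take $B$ as given and work with $\varepsilon=X-BX$.

### 2.2 Cumulants with repeated indices

Let $\mathcal C^{(j)}$ be the $j$-th cumulant tensor of $\varepsilon$.

**Definition 1.** A set $S\subseteq V$ with $|S|\ge2$ *passes the test of order $n$* if $\mathcal C^{(j)}_{i_1,\dots,i_j}\ne0$ for some $j\le n$ and some indices with $\{i_1,\dots,i_j\}=S$.

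Line 7 of Algorithm 2 in [LRW20] is the test of order $|S|+1$. By independence and multilinearity,
$$\mathcal C^{(j)}_{i_1,\dots,i_j}=\sum_{h\supseteq S}\kappa_j(Z_h)\,a_{i_1h}\cdots a_{i_jh}.\tag{1}$$

### 2.3 Classical facts

**Definition 2.** For a power series $\Theta(z)=\sum m_jz^j/j!$, let $\Lambda_\Theta$ be the linear functional on polynomials with $\Lambda_\Theta(u^j)=m_j$. Let $N$ be even. A real series with $m_0=1$ is *$N$-positive* if $\Lambda_\Theta(f)>0$ for every nonzero polynomial $f$ of degree at most $N$ that is nonnegative on $\mathbb R$.

**(F1) Marcinkiewicz and Cramér** [Mar39, LO77]. A law with finitely many nonzero cumulants is Gaussian. If a sum of two independent variables is Gaussian, then so is each of them.

**(F2) The moment problem** [Sch17]. Being $N$-positive is an open condition on $(m_1,\dots,m_N)$, satisfied by the moments of every law with infinite support. Conversely, such a vector consists of the moments of a finitely supported law. By first subtracting a small multiple of a uniform law, one can also realize it by a bounded law with infinite support. A series that is $N$-positive for all $N$ is the moment series of a law.

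**(F3) Minimum modulus** [Lev80, Chapter I, Theorem 11, with $R=4$ and $\eta=1/64$]. If $f$ is analytic on $|z|\le22$ and $f(0)=1$, then $\log|f|\ge-8\log\max_{|z|\le22}|f|$ on some circle $|z|=r$ with $3\le r\le4$.

**(F4) Bernstein's estimates** [Wal69]. Let $g_T$ be the Green function of the complement of $[-iT,iT]$ with pole at infinity. The set $\{g_T\le r\}$ is an ellipse with horizontal semi-axis $T\sinh r$ and vertical semi-axis $T\cosh r$. In particular, $g_T(z)\le|z|/T$.

A polynomial of degree at most $k$ that is bounded by $1$ on the segment is bounded by $e^{kg_T}$ everywhere. If $f$ is analytic and bounded by $1$ on $\{g_T\le r\}$, and $r_0<r$, then its Chebyshev sum of degree $k$ approximates it on $\{g_T\le r_0\}$ to within $2\sum_{j>k}e^{-j(r-r_0)}$.

**(F5) Berry–Esseen** [Fel71]. Consider an infinitely divisible law with variance $s^2>0$ and Lévy measure supported in $[-1,1]$. Its distribution function is within $C/s$ of the Gaussian one with the same mean and variance, where $C$ is absolute. This follows by splitting the law into $n$ identically distributed summands and letting $n\to\infty$.

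## 3 Main Result

We consider the following version of the test, in which the order may depend on the size of the set.

> **Algorithm 1: Test with repeated indices**
>
> 1. Input: the cumulants of $\varepsilon=X-BX$ and an order function $n(\cdot)$.
> 2. Mark each set $S$ that passes the test of order $n(|S|)$.
> 3. Output: the maximal marked sets.

Section 3.1 shows that a nonzero cumulant always appears in time. Section 3.2 shows that it can be delayed almost as long. Section 3.3 then determines which order functions make Algorithm 1 correct.

### 3.1 Finding a nonzero cumulant

**Theorem 1.** *Let $c>\sqrt{2\pi}$, and let $Z_k$ be standardized random variables, with $k$ ranging over an infinite set of integers. Suppose that*
$$\max\big\{|\kappa_j(Z_k)|^{1/j}:\ k<j\le e^{c\sqrt k},\ j\text{ even}\big\}\longrightarrow0 .$$
*Then $Z_k$ converges in distribution to the standard Gaussian.*

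We will show that an exponential bound on the truncated cumulant series $P$ improves itself. As in the Stein–Tikhomirov method, we use the approximate equation $M'=P'M$ for a moment generating function $M$. The first three lemmas are variants of standard estimates in function theory.

**Lemma 1.** *Let $0<\tau<1$, $0<\rho\le\frac12$, $s_0\in\mathbb R$ and $D,E\ge0$. Let $v$ be the logarithm of the modulus of an entire function. Suppose that $v(s+it)\le Ee^{\tau|s|}$ for $|t|\le\pi/2$, and that $v(\omega)\le-D$ for $|\omega-s_0|\le\rho$. Then, for $|t|\le1$,*
$$v(s+it)\le\frac{2Ee^{\tau|s|}}{\cos(\tau\pi/2)}-\frac{\rho D}{8}e^{-|s-s_0|}.$$

*Proof.* The claim is clear inside the disc. On the strip $|t|\le\pi/2$, the harmonic function $b(\omega)=2E\operatorname{Re}\cosh(\tau\omega)/\cos(\tau\pi/2)$ is at least $Ee^{\tau|s|}$. Put
$$g(\omega)=\log\Big|\coth\frac{\omega-s_0}2\Big|=\frac12\log\frac{\cosh(s-s_0)+\cos t}{\cosh(s-s_0)-\cos t}.$$
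This function vanishes on the edges of the strip. On the circle $|\omega-s_0|=\rho$ it is at most $\log(1+4/\rho)\le4/\rho$.

Thus $v-b+\rho Dg/4$ is subharmonic and bounded above on the strip minus the disc, and nonpositive on the boundary. By the Phragmén–Lindelöf principle it is nonpositive throughout. Finally, $g\ge\cos t/\cosh(s-s_0)\ge\frac12e^{-|s-s_0|}$ for $|t|\le1$. ∎

**Lemma 2.** *Let $M$ and $p$ be entire and let $\beta\ge1$. Suppose that $|M(z_1)|\ge e^{-\beta}$, that $|M|\le e^\beta$ on $|z-z_1|\le22$, and that $|M'-pM|\le e^{-20\beta}$ on $|z-z_1|\le4$. Then $|p|\le13\beta$ on $|z-z_1|\le2$.*

*Proof.* By (F3), $|M|\ge e^{-17\beta}$ on a circle about $z_1$ of radius between $3$ and $4$. On this circle $|M'/M-p|\le e^{-3}$. By the argument principle, $M$ has at most $4e^{-3}<1$ zeros inside, hence none. So $|M'/M-p|\le1$ inside the circle as well.

The real part of $\log(M/M(z_1))$ is at most $2\beta$. By Carathéodory's inequality, its $j$-th Taylor coefficient at $z_1$ has modulus at most $4\beta\,3^{-j}$. Therefore $|M'/M|\le12\beta$ on $|z-z_1|\le2$. ∎

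**Lemma 3.** *Let $p$ be a polynomial of degree at most $k$ with $|p(iy)|\le e^{6\sqrt{|y|}}$ for $|y|\le H$. Then $|p(z)|\le\exp\big(k|z|/H+12\sqrt{|z|}\big)$ for all $z$.*

*Proof.* By (F4), $\log|p|-kg_H\le6\sqrt H$ everywhere. Hence $\log|p|-kg_H\le6\sqrt{|y|}$ on the whole imaginary axis. In the right half-plane, the function $\log|p|-kg_H-6\sqrt2\operatorname{Re}\sqrt z$ is subharmonic, bounded above and nonpositive on the boundary. It is therefore nonpositive. The left half-plane is treated in the same way, and $g_H(z)\le|z|/H$. ∎

**Proposition 1.** *Let $c>\sqrt{2\pi}$. There are $\theta\in(0,1)$, $\delta_0>0$ and $C_1\ge1$, depending only on $c$, such that the following holds for every $A\ge1$ and all $k\ge k_0(A,c)$.*

*Put $N=e^{c\sqrt k}$. Let $Z$ be symmetric with $|\kappa_j(Z)|\le\delta_0^j$ for $k<j\le N$, and let*
$$P(z)=P_Z(z)=\sum_{1\le j\le N}\kappa_j(Z)\frac{z^j}{j!}.$$
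*If $|P(z)|\le Ae^{|z|}$ on $\mathbb C$, then $|P(z)|\le C_1Ae^{\theta|z|}$ on $\mathbb C$.*

*Proof.* Choose $\tau\in(\frac12,1)$ with $\tau^3c^2>2\pi$, and put
$$L=\log N,\qquad H=\frac{\tau^3L^2}{2\pi},\qquad\theta_0=\frac kH<1,\qquad\delta_0=\frac{\theta_0}{10}.$$
Constants $C$ in this proof depend only on $c$.

*Step 1: truncation.* Let $n$ be the largest even integer at most $N/(10L)$. Define
$$M(z)=\mathbb E\big[e^{zZ};\,|Z|\le n\big],\qquad F=M'-P'M.$$
For $j\le N$, the number $\mathbb EZ^j/j!$ is the $j$-th Taylor coefficient of $e^P$. Cauchy's estimate gives
$$\mathbb EZ^j\le j!\,r^{-j}\exp(Ae^r)\qquad(r>0,\ j\le N).\tag2$$

Expand $M(x)$ in powers of $x$, noting that only even powers occur. For $|x|\le L$, inequality (2) with $r=|x|+1$ bounds the terms with $j\le N$ by $(|x|+1)\exp(Ae^{|x|+1})$ in total. The other terms sum to at most $\sum_{j>N}(N/10)^j/j!\le1$. For $|x|\ge L$, we have $\log M(x)\le n|x|\le e^{|x|}$.

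Since $|M(z)|\le M(x)$, $|M'(z)|\le nM(x)$ and $|P'(z)|\le eAe^{|z|}$, it follows that for all $z$,
$$\log|M(z)|\le4Ae^{|x|},\qquad\log|F(z)|\le5Ae^{|x|}+L+|z|.\tag3$$

For $j\le n$, inequality (2) with $r=1$ gives $\mathbb E[|Z|^j;|Z|>n]\le n^{j-n}n!\,e^{eA}$. Hence, on $|z|\le\frac1{10}$,
$$|M-e^P|\le e^{eA}\frac{n!}{n^n}e^{n/10}+\sum_{j>n}\Big(\frac{(n/10)^j}{j!}+e^{eA}10^{-j}\Big)=O_A(e^{-4n/5}).$$
We have $F=(M-e^P)'-P'(M-e^P)$. So for large $k$,
$$M(0)\ge e^{-1},\qquad\log|F(z)|\le-n/2\quad\text{for }|z|\le\tfrac1{20}.\tag4$$

*Step 2: $F$ is very small near $[0,iH]$.* The map $z=i\tau(L^2-\omega^2)/\pi$ sends a point $\omega=s+it$ with $|t|\le\pi/2$ to a point with $|x|\le\tau|s|$. By (3) and (4), Lemma 1 applies to $v(\omega)=\log|F(z)|$ with
$$E=CAL^2,\qquad s_0=L,\qquad\rho=\frac1{20L},\qquad D=\frac n2.$$
For large $k$, every $z$ within distance $5$ of $[0,iH]$ has a preimage with $L/\sqrt2\le s\le L+1$ and $|t|\le1$. This is because $\pi H/\tau=\tau^2L^2/2$. For such $z$ and large $k$,
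$$\log|F(z)|\le CAL^2e^{\tau s}-\frac{e^s}{CL^2}\le-L^{-3}e^{L/\sqrt2}.\tag5$$

*Step 3: $M$ is not as small.* Fix $y\in[0,H]$ and put $\sigma=\sqrt{\pi y/\tau}\le\tau L/\sqrt2$. Let $D$ be the positive part of $-\max_{|z-iy|\le1}\log|M(z)|$.

Apply Lemma 1 to $v(\omega)=\log|M(i\tau\omega^2/\pi)|$ with $E=4A$, $s_0=\sigma$ and $\rho=1/(\sigma+2)$. Since $v(0)\ge-1$, evaluating at $\omega=0$ gives
$$D\le\beta:=CA(\sigma+2)e^\sigma.$$
Thus $|M(z_1)|\ge e^{-\beta}$ for some $z_1$ with $|z_1-iy|\le1$.

Take $C$ large enough that $\beta\ge4Ae^{23}$. Since $\tau<1$, we also have $20\beta\le L^{-3}e^{L/\sqrt2}$ for large $k$. By (3) and (5), Lemma 2 applies with $p=P'$ and gives $|P'(iy)|\le13\beta$. As $P$ is even, we obtain
$$|P'(iy)|\le CAe^{6\sqrt{|y|}}\qquad(|y|\le H).$$

*Step 4: using the degree.* Let $Q$ be the sum of the terms of $P$ of degree greater than $k$. Then $|Q'(z)|\le\sum_{j\ge k}(\delta_0|z|)^j/j!$. This is at most $e^{\delta_0|z|}$ everywhere, and at most $\sum_{j\ge k}(e/10)^j\le1$ for $|z|\le H$.

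Lemma 3, applied to $(P'-Q')/(CA)$, now gives
$$|P'(z)|\le CA\exp\big(\theta_0|z|+12\sqrt{|z|}\big).$$
Integrating from $P(0)=0$ proves the claim with $\theta=(1+\theta_0)/2$. ∎

*Proof of Theorem 1.* It suffices to show that every subsequence has a further subsequence with a standard Gaussian limit. Let $\tilde Z_k$ be the difference of two independent copies of $Z_k$. It is symmetric, and its even cumulants are twice those of $Z_k$. Put
$$a_k=\max_{z\ne0}\frac{\log|P_{\tilde Z_k}(z)|}{|z|},\qquad P_k(z)=P_{\tilde Z_k}(z/a_k).$$
The maximum is attained and positive, because the polynomial is nonconstant and vanishes at $0$. So $|P_k(z)|\le e^{|z|}$, with equality at some point $z_k$. The coefficient of $z^2$ in $P_k$ is $a_k^{-2}$, and therefore $a_k^{-2}\le e$.

For each fixed $r$ and all large $k$, we can thus apply Proposition 1 successively to $\tilde Z_k/(\theta^ja_k)$ with $A=C_1^j$, for $j=0,\dots,r-1$. This gives
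$$|P_k(z)|\le C_1^r\,e^{\theta^r|z|}.\tag6$$
The case $r=1$ shows that the points $z_k$ are bounded. By Montel's theorem, a subsequence of $P_k$ converges locally uniformly to an entire function $P_\infty$. This function is not identically zero, since $|P_k(z_k)|\ge1$. By (6), $|P_\infty|\le eC_1^r$ on $|z|=\theta^{-r}$ for every $r$. Hence $P_\infty$ is a polynomial.

Along the subsequence, all moments of $\tilde Z_k/a_k$ converge. Any weak limit has the limiting moments, and hence finitely many nonzero cumulants. By (F1) it is Gaussian, so $P_\infty(z)=(\lim a_k^{-2})z^2$. Thus $a_k$ has a finite positive limit, and the moments of $\tilde Z_k$ converge to Gaussian moments.

By Jensen's inequality, $\mathbb EZ_k^4\le\mathbb E\tilde Z_k^4$. So a further subsequence of $Z_k$ converges to a standardized law whose symmetrization is Gaussian. By (F1), this law is Gaussian. ∎

### 3.2 Constructing long runs of zero cumulants

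**Theorem 2.** *Let $0<c<\sqrt{2\pi}$, let $Z$ have infinite support, and let $m\ge1$. For every sufficiently large $k$ there is a bounded random variable $Z_k$ with infinite support such that*
$$\kappa_j(Z_k)=\kappa_j(Z)\quad(j\le m),\qquad\kappa_j(Z_k)=0\quad(k<j\le e^{c\sqrt k}).$$

We construct a polynomial $P$ of degree at most $k$ for which $e^P$ is $N$-positive with $N\ge e^{c\sqrt k}$. An infinitely divisible factor will absorb the error of polynomial approximation. Using such a factor to absorb a signed perturbation goes back to Linnik [LO77]. The device of moving zeros off the unit circle in the next lemma appears in [LPS18].

**Lemma 4.** *Let $m$ be even and let $Z$ have infinite support. There are $\sigma,\rho,C_2>0$ and a neighbourhood of $(\kappa_1(Z),\dots,\kappa_m(Z))$ with the following property. Each vector in the neighbourhood consists of the first $m$ cumulants of $\Xi+\sigma\mathcal N$, where $\Xi$ is finitely supported, $\mathcal N$ is an independent standard Gaussian, and*
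$$\mathbb Ee^{z\Xi}=e^{K(z)},\qquad K\text{ analytic and }|K(z)|\le C_2|z|\text{ on }|x|\le\rho.$$

*Proof.* Subtract a small $\sigma^2$ from $\kappa_2(Z)$. By (F2), the resulting moment vector lies in the interior of the convex hull of finitely many points $(u,\dots,u^m)$. We may take these $u$ rational, and then enlarge the set to a grid $\{j\delta:|j|\le\ell\}$ with $2\ell\ge m+2$. The vector is then represented by strictly positive weights $p_j$ on the grid. The moment generating function is $e^{-\ell\delta z}q(e^{\delta z})$, where $q(w)=\sum p_jw^{j+\ell}$.

Add $(\alpha+\beta w)(w-1)^{m+1}$ to $q$, with $\alpha,\beta$ real and small. This preserves the positivity of the weights, the total mass and the first $m$ moments. The new polynomial does not vanish at $1$. It vanishes at $-1$ only for $(\alpha,\beta)$ on a line. A nonreal zero $w$ on the unit circle determines $(\alpha,\beta)$ as a smooth function of $w$. By avoiding a null set of pairs, we may assume that $q$ has no zeros on the unit circle.

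Now $q$ and all nearby polynomials are uniformly bounded away from zero on a fixed annulus. For the corresponding laws, $K'$ is uniformly bounded on a fixed strip. The affine map from weights to moments is onto, so these laws cover a neighbourhood of the moment vector. ∎

For $0<\lambda\le\frac12$ and $0<\varsigma\le1$, put
$$J(z)=\frac{\varsigma^2z^2}2+\lambda\int_{-1}^1(e^{zv}-1)\,dv,\qquad\nu(x)=\lambda\int_{-1}^1v^2e^{xv}\,dv.\tag7$$
Let $\mu$ be the continuous density of the law with moment generating function $e^J$.

**Lemma 5.** *There is an absolute constant $C_3$ such that, for every real $x$ and $u=J'(x)$,*
$$\mu(u)\ge\lambda^{C_3}\frac{e^{J(x)-xu}}{\sqrt{1+\nu(x)}}.$$

*Proof.* By symmetry, assume $x\ge0$, and write $\nu=\nu(x)$. The tilted density $\mu_x(t)=e^{xt-J(x)}\mu(t)$ is infinitely divisible. It has Lévy density $\lambda e^{xv}$ on $[-1,1]$, mean $u$ and variance $\varsigma^2+\nu$. We write a variable with this density as an independent sum $Y_1+Y_2$, with $Y_2$ compound Poisson. All constants below are absolute.

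First let $Y_2$ have Lévy density $\lambda$ on $[0,1]$. The mean and variance of $Y_1$ are within $1$ of $u$ and $\nu$. By (F5), there are an integer $q$ and a number $\nu_0$ such that
$$\mathbb P(u-Y_1\in[1,q])\ge\nu^{-1/2}\qquad\text{whenever }\nu\ge\nu_0.$$
The event that $Y_2$ has exactly $q+1$ jumps contributes density at least $\lambda^{q+1}/C$ on $[1,q]$. So $\mu_x(u)\ge\lambda^{q+1}/(C\sqrt\nu)$ when $\nu\ge\nu_0$.

Now suppose $\nu<\nu_0$. Since $\nu\ge\lambda e^{x/2}/4$, the tilted Lévy density is at least $\lambda^3/C$ on all of $[-1,1]$. Let $Y_2$ have this constant Lévy density. By Chebyshev's inequality, $|Y_1-u|\le q'$ with probability at least $\frac12$, for an absolute integer $q'$. The event that $Y_2$ has $q'+1$ jumps then gives $\mu_x(u)\ge\lambda^{3(q'+1)}/C$.

In both cases the constants can be absorbed into a power of $\lambda\le\frac12$. ∎

*Proof of Theorem 2.* We may assume that $m$ is even. Take $\sigma$ and $\rho$ from Lemma 4. Choose $\tau\in(\frac12,1)$ and $c_1$ with $c<c_1<\tau\sqrt{2\pi}$. Let $N$ be the least even integer that is at least $e^{c\sqrt k}$, and put
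$$W=c_1\sqrt k,\quad H=\tau k,\quad a=k^{2/3},\quad\lambda=k^{-m},\quad\varsigma=\sigma/a,\quad\eta=\exp(-k^{2/5}).$$
Throughout, $k$ is large and constants do not depend on $k$. We call a quantity *negligible* if it is $O(k^{-r})$ for every $r$, uniformly on the set in question.

Define $J$ by (7). Since $\lambda a^m\to0$, Lemma 4 provides $\Xi$ and $K$ such that
$$K(z)+J(az)=\sum_{1\le j\le m}\kappa_j(Z)\frac{z^j}{j!}+O(z^{m+1}).\tag8$$

*Step 1: a damping function.* Let
$$\chi(z)=\eta\Big(\cosh\sqrt{i\pi\tau z}+\cosh\sqrt{-i\pi\tau z}\Big).$$
This function is entire, even and real on $\mathbb R$. It satisfies $|\chi(z)|\le2\eta e^{\sqrt{\pi|z|}}$. In particular, it is negligible on the box
$$\mathcal B=\{|x|\le W,\ |y|\le k^{3/4}\}.$$

Each of the two square roots $s+it$ satisfies $2|st|=\pi\tau|x|$. If $\operatorname{Re}\cosh(s+it)=\cosh s\cos t$ is negative, then $|t|>\pi/2$, and so $|s|\le\tau|x|$. Therefore
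$$\operatorname{Re}\chi(z)\ge-2\eta e^{\tau|x|}\qquad(z\in\mathbb C).\tag9$$

Next let $z\in\mathcal B$. At either of the points $z\pm2iH$, one of the square roots $s+it$ satisfies
$$s=(\tau\sqrt{2\pi}+o(1))\sqrt k,\qquad|t|\le\frac\pi2\cdot\frac{c_1}{\sqrt{2\pi}}+o(1).$$
So $\cos t$ is bounded below by a positive constant. The other hyperbolic cosine has modulus at most $\cosh t\le3$. Since $c_1<\tau\sqrt{2\pi}$ and $\log\eta=o(\sqrt k)$, we get
$$\operatorname{Re}\chi(z\pm2iH)\ge2e^W\qquad(z\in\mathcal B).\tag{10}$$

*Step 2: the polynomial.* Put $\tau'=(1+\tau)/2$, $T=\tau'k$ and $r=\rho k^{-1/3}$, so that $kr=\rho a$. On the ellipse $\{g_T\le r\}$ we have $|z|\le k$ and $|x|\le(\tau'+o(1))\rho a$. There, $K(z/a)+J(z)-\chi(z)$ is analytic and bounded by $\exp((\tau'+o(1))\rho a)$.

The rectangle
$$\mathcal R=\{|x|\le W+1,\ |y|\le H+1\}$$
lies in $\{g_T\le r_0\}$ for some $r_0=O(k^{-1/2})=o(r)$. By (F4), there is a polynomial $P$ of degree at most $k$ with
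$$P(z)=K(z/a)+J(z)-\chi(z)+R(z),\tag{11}$$
where $|R|\le\exp(-(1-\tau'-o(1))\rho a)$ on $\mathcal R$. So $R$ is negligible on $\mathcal R$. Averaging $P(z)$ with $\overline{P(\bar z)}$ makes its coefficients real.

The function $R-\chi$ is negligible on the unit disc, so its Taylor coefficients of orders $0,\dots,m$ are negligible. Subtract these $m+1$ terms from both $P$ and $R$. Then (11) still holds and $R$ is still negligible on $\mathcal R$. Moreover, $P(az)$ now agrees with (8) through order $m$.

Put $\phi=e^{R-\chi}$ and $\Theta=e^J\phi$. **It suffices to show that $\Theta$ is $N$-positive.** Indeed, (11) gives
$$\Lambda_{e^P}(f)=\mathbb E\,\Lambda_\Theta\big(f(\,\cdot+\Xi/a)\big),$$
so $e^P$ is then $N$-positive too. By (F2), some bounded variable with infinite support has its first $N$ cumulants given by $P$. Multiplying this variable by $a$ gives $Z_k$.

*Step 3: replacing $\phi$ by a function controlled on a whole strip.* Let $\Omega_\pm(z)=e^{-\chi(z\mp2iH)}$. Let $\gamma_\pm$ be the segments $\{x\pm iH:|x|\le W+1\}$, with $\gamma_+$ oriented to the left and $\gamma_-$ to the right. On $\gamma_\pm$ we have $z\mp2iH=\bar z$, and therefore
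$$|\phi/\Omega_\pm|=|e^R|\le2\qquad\text{on }\gamma_\pm.$$
For $|x|<W+1$ and $y\ne\pm H$, define
$$\Phi(z)=\phi(z)\mathbf 1_{\{|y|<H\}}-\sum_\pm\frac{\Omega_\pm(z)}{2\pi i}\int_{\gamma_\pm}\frac{\phi(\zeta)}{\Omega_\pm(\zeta)}\,\frac{d\zeta}{\zeta-z}.$$
Across each segment, the jump of the Cauchy integral cancels the jump of the first term. So $\Phi$ extends analytically to the strip $|x|<W+1$.

On $\gamma_\pm$ we have $|\zeta-z|\ge|\operatorname{Re}\zeta-x|^{1/2}|y\mp H|^{1/2}$. Combining this with (9) and (10) gives
$$|\Phi(z)|\le Ck\Big(1+\big||y|-H\big|^{-1/2}\Big)\exp\big(2\eta e^{\tau|x|}\big)\qquad(|x|\le W),\tag{12}$$
$$|\Phi(z)-\phi(z)|\le\exp(-e^W)\qquad(z\in\mathcal B).\tag{13}$$
In particular, $\Phi-1$ is negligible on $\mathcal B$.

*Step 4: $e^J\Phi$ comes from a small perturbation of $\mu$.* We have
$$J(x)-\operatorname{Re}J(z)=\frac{\varsigma^2y^2}2+\lambda\int_{-1}^1e^{xv}(1-\cos yv)\,dv.$$
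For $|y|\le1$, this is at least $\nu(x)y^2/3$. For $|y|\ge1$, it is at least $\varsigma^2y^2/2+b\lambda e^{\tau|x|}$, where
$$b=\inf_{|y|\ge1}\int_\tau^1(1-\cos yv)\,dv>0.$$
We claim that there is a negligible $\epsilon_k$ such that
$$\int_{\mathbb R}\big|e^{J(z)-J(x)}(\Phi(z)-1)\big|\,dy\le\frac{\epsilon_k}{\sqrt{1+\nu(x)}}\qquad(|x|\le W).\tag{14}$$

The range $|y|\le1$ contributes a negligible multiple of $\int_{-1}^1e^{-\nu(x)y^2/3}dy\le C/\sqrt{1+\nu(x)}$.

The range $|y|\ge1$ contributes a negligible multiple of $\exp(-b\lambda e^{\tau|x|}/2)$. For $|y|\le k^{3/4}$, this holds because $\Phi-1$ is negligible. For $|y|\ge k^{3/4}$, it follows from (12), since $2\eta\le b\lambda/2$, $\varsigma^2y^2\ge\sigma^2k^{1/6}$ and $1/\varsigma=O(k)$. Finally, $\sqrt{1+\nu(x)}\le2e^{\tau|x|}$, so
$$\sqrt{1+\nu(x)}\,\exp\big(-b\lambda e^{\tau|x|}/2\big)\le\frac4{b\lambda}=O(k^m).$$
This proves (14).

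Now put
$$\psi(u)=\frac1{2\pi}\int_{\mathbb R}e^{J(z)}(\Phi(z)-1)e^{-zu}\,dy.$$
By Cauchy's theorem and the Gaussian decay in $y$, this does not depend on $x\in[-W,W]$. By (14),
$$|\psi(u)|\le\epsilon_k\frac{e^{J(x)-xu}}{\sqrt{1+\nu(x)}}\qquad(|x|\le W).$$
Taking $x=\pm2$ gives $|\psi(u)|\le e^{-2|u|}$. Fourier inversion then shows that, near $z=0$,
$$e^{J(z)}\Phi(z)=\int e^{zu}\big(\mu(u)+\psi(u)\big)\,du.$$

Let $U=J'(W)$, and note that $U\ge\lambda e^W/(2W)$. For $|u|\le U$, choose $x\in[-W,W]$ with $J'(x)=u$. Since $\epsilon_k\lambda^{-C_3}\to0$, Lemma 5 gives
$$|\psi(u)|\le\tfrac12\mu(u)\qquad(|u|\le U).\tag{15}$$

*Step 5: positivity.* Let $f\ge0$ be a nonzero polynomial of degree at most $N$, scaled so that its maximum on $[-1,1]$ is $1$. Markov's inequality gives $|f'|\le N^2$ on this interval, so $\int_{-1}^1f\ge1/(4N^2)$. The event of exactly one jump shows that $\mu\ge\lambda/4$ on $[-1,1]$. Therefore
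$$\int f\mu\ge\frac\lambda{16N^2}.$$

By (F4), rotated to the segment $[-1,1]$, we have $|f(u)|\le(1+2|u|)^N$ for all complex $u$. In particular, the coefficients of $f$ have modulus at most $3^N$. Since $c_1>c$, we have $N\log(1+2u)\le u$ for $u\ge U$. Hence
$$\int_{|u|>U}f|\psi|\le2e^{-U}.$$
By (13) and Cauchy's estimate on the unit disc,
$$\big|\Lambda_\Theta(f)-\Lambda_{e^J\Phi}(f)\big|\le C(N+1)\,3^NN!\,\exp(-e^W).$$
Both errors are $o(\lambda/N^2)$, again because $c_1>c$. Together with (15), this yields
$$\Lambda_\Theta(f)\ge\frac12\int f\mu-o(\lambda/N^2)>0,$$
uniformly in $f$. So $\Theta$ is $N$-positive. ∎

### 3.3 The order needed to detect a multidirected edge

**Theorem 3.**

*(a) Let $\mathcal Z$ be a set of standardized laws whose weak closure does not contain the standard Gaussian, and let $c>\sqrt{2\pi}$. There are $\delta>0$ and $k_0$ such that, for every $Z$ with law in $\mathcal Z$ and every $k\ge k_0$,*
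$$|\kappa_n(Z)|\ge\delta^n\quad\text{for some even }n\text{ with }k<n\le e^{c\sqrt k}.$$
*In particular, every non-Gaussian $Z$ satisfies*
$$\limsup_{k\to\infty}\frac{\log d_Z(k)}{\sqrt k}\le\sqrt{2\pi}.$$

*(b) Equality holds for some non-Gaussian $Z$. This $Z$ can be chosen to share any prescribed finite number of moments with any given law of infinite support.*

*Proof.* (a) If the first statement failed, we could choose laws in $\mathcal Z$ satisfying the hypothesis of Theorem 1. They would converge to the standard Gaussian, which is excluded. The second statement is the case of a single law, since standardizing does not change $d_Z(k)$ for $k\ge2$.

(b) Let $Z^{(0)}$ have the given law, and let $m_0$ be the number of prescribed moments. By (F2), we may perturb a higher moment and increase $m_0$ so that some cumulant of order between $3$ and $m_0$ is nonzero. Choose positive numbers $c_r\uparrow\sqrt{2\pi}$.

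Given $Z^{(r-1)}$ and $m_{r-1}$, Theorem 2 provides $k_r>m_{r-1}$ and a variable $Z^{(r)}$ with infinite support. It has the same first $m_{r-1}$ cumulants as $Z^{(r-1)}$, and its cumulants vanish at the orders in $(k_r,e^{c_r\sqrt{k_r}}]$. Choose $m_r$ larger than both endpoints of this interval, and continue.

Each moment is eventually constant in $r$, and the limiting series is $N$-positive for every $N$. By (F2), it is the moment series of a variable $Z$. This variable is non-Gaussian and satisfies $d_Z(k_r+1)>e^{c_r\sqrt{k_r}}$ for all $r$. ∎

**Theorem 4.**

*(a) Let $\mathcal Z$ be as in Theorem 3, for example any finite set of standardized non-Gaussian laws, and let $c>\sqrt{2\pi}$. There is a constant $C$ such that Algorithm 1 with $n(k)=Ce^{c\sqrt k}$ returns exactly the maximal multidirected edges. This holds for every graph, all nonzero loadings and all hidden causes with laws in $\mathcal Z$.*

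*(b) There is one non-Gaussian law for the hidden cause with the following property. For every $c<\sqrt{2\pi}$ and every $C$, Algorithm 1 with $n(k)=Ce^{c\sqrt k}$ fails, for infinitely many $k$, on the graph consisting of a single $k$-directed edge.*

*Proof.* By (1), every marked set lies in an edge. If $S=h$ is a maximal edge, the sum in (1) has one term. So $h$ is marked if and only if $d_{Z_h}(|h|)\le n(|h|)$. The output is correct exactly when this holds for every maximal edge.

For (a), apply Theorem 3(a) at $\max(|h|,k_0)$ and take $C=e^{c\sqrt{k_0}}$. For (b), use the law from Theorem 3(b), standardized. ∎

## 4 Examples

The simulations in [LRW20] use uniform, Gamma, chi-squared and $t$-distributed errors. The $t$-distribution does not have moments of all orders. Gamma laws, including chi-squared laws, have positive cumulants of every order $n\ge2$, so $d_Z(k)=k$. The even cumulants of a uniform law are nonzero multiples of Bernoulli numbers, so $d_Z(k)\le k+1$. For these laws, one repeated index detects every maximal edge.

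Simple laws already require more. If $Z$ takes the values $\pm\sqrt3$ with probability $\frac16$ each and is otherwise $0$, then $\kappa_3=\kappa_4=\kappa_5=0$ and $\kappa_6=-6$. A 3-directed edge with this hidden cause is first seen at order six.

For a smooth example, multiply the standard Gaussian density by $1+\frac1{10}(u^4-6u^2+3)$. The cumulant generating function is $z^2/2+\log(1+z^4/10)$. The test of order $k+1$ then misses every maximal $k$-directed edge with $k\ge5$ and $k\equiv1,2\pmod4$.

Finally, a standardized Poisson variable with parameter $t$ has $\kappa_n=t^{1-n/2}$ for $n\ge2$. So the exponential form of the bound $\delta^n$ in Theorem 3(a) cannot be improved.

## 5 Further Discussion

We have shown that repeated indices remove the genericity assumption from the test for maximal multidirected edges, at a worst-case order of $\exp((1+o(1))\sqrt{2\pi k})$. In particular, no polynomial number of repetitions works for all non-Gaussian hidden causes.

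These results concern population cumulants, with the direct effects matrix given. The lower bound applies to tests that look for a nonzero cumulant involving all $k$ children. It does not restrict methods that reconstruct the loadings from lower-order cumulants under further assumptions.

The constants $\delta$ and $k_0$ in Theorem 3(a) come from a compactness argument, whereas the bounds of [CDS20] are explicit. It would be useful to make ours effective, and to find the second-order term in the exponent. The value $c=\sqrt{2\pi}$ itself is not decided by Theorems 1 and 2.
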